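\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\title{\bf PushPush is NP-complete in a $3\times3\times n$ Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the thinnest square tube in which the puzzle {\em PushPush} is
intractable. In this puzzle a robot tries to reach a goal cell among unit
blocks. It can push one block at a time, and a pushed block slides until it
meets an obstacle. O'Rourke and the Smith Problem Solving Group showed that the
puzzle is NP-hard in 3D. We show that it is NP-complete inside a
$3\times3\times n$ box, by reduction from 3-Partition, and that it is solvable
in linear time inside a $2\times2\times n$ box. So in $w\times w\times n$ boxes
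with $w$ fixed, PushPush takes linear time if $w\le2$ and is NP-hard if $w\ge3$.
\end{abstract}

\section{Introduction}

Motion planning among movable obstacles has been known to be hard since the work
of Wilfong~\cite{Wil91}. Dhagat and O'Rourke~\cite{DO92} showed that hardness
survives when the obstacles are unit squares, some of them fixed, and the robot
can only push. O'Rourke and the Smith Problem Solving Group~\cite{OS99}
introduced the PushPush model, in which a pushed block slides as far as it can,
and proved it NP-hard in 3D. Demaine, Demaine and O'Rourke~\cite{DDO00} brought
this result down to 2D.

One line of later work has raised the degree of hardness. Demaine, Hoffmann and
Holzer~\cite{DHH04} proved PushPush PSPACE-complete in 2D, and hence in 3D. The
same is now known for the non-sliding puzzle Push-1, both with fixed
blocks~\cite{ACD22} and without them~\cite{DL25,MIT25}. These theorems place no
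bound on the width of the board. Van der Zanden~\cite{Zan15} showed that
constraint logic and Rush Hour stay PSPACE-complete at some constant width, and
suggested that other puzzles behave likewise. That approach does not say at
which width hardness begins.

We follow a second line, proposed in~\cite{OS99}, which is to locate the border
between tractable and intractable versions of the puzzle. For square tubes we
locate it exactly. PushPush is already NP-hard in a $3\times3\times n$ box
(Theorem~\ref{thm:hard}), and it is solvable in linear time in a
$2\times2\times n$ box (Theorem~\ref{thm:easy}). The first result strengthens
the theorem of~\cite{OS99} to a cross-section of nine cells, and the second
shows that no smaller square will do unless $\mathrm P=\mathrm{NP}$. The
$3\times3$ case also lies in NP. So its complexity is settled, and the
PSPACE-hardness of~\cite{DHH04} cannot extend to it unless
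$\mathrm{NP}=\mathrm{PSPACE}$. To our knowledge neither side of this threshold
was known.

A tube this thin has no room for the wires of a SAT reduction. Our components
communicate through a single straight corridor, along which blocks slide into
two piles. We borrow three ideas. The use of one block to stop another before it
clogs a needed cell comes from the clause component of~\cite{OS99}. The encoding
of a number $x$ as $x$ events of one kind followed by $x$ of another is that of
Warmuth and Haussler~\cite{WH84} for shuffle problems (see also~\cite{AP18}).
Tolerating illegitimate moves, and detecting them only at the end, is in the
spirit of the checkable gadgets of~\cite{ACD22}.

\section{Problem Classification}
\label{sec:class}

An instance consists of an $a\times b\times n$ box of cells, a set of cells that
hold blocks, and two empty cells $s$ and $t$. It is given cell by cell. The
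robot starts at $s$ and may step to any empty cell that shares a face with its
own. It may also {\em push\/} an adjacent block, provided that the cell beyond
the block is empty. The block then slides until it meets another block or the
boundary, and the robot enters the vacated cell. Nothing leaves the box. A
{\em play\/} is a sequence of steps and pushes, and it is {\em winning\/} if it
reaches $t$.

These are the rules of~\cite{OS99}: no pulling, unit blocks, none of them fixed,
one block pushed at a time, maximal sliding, and a path as the goal. On an
unbounded lattice, the boundary of the box can be replaced by two layers of
blocks. We classify instances by the cross-section $a\times b$.

The long axis runs from left to right. A {\em lane\/} is a line of $n$ cells
parallel to it, and a {\em column\/} is one $a\times b$ slice. A push is either
{\em along\/} a lane or {\em sideways}. A block is {\em loose\/} if both its
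neighbors in its lane are empty cells. Only loose blocks can be pushed along a
lane.

We name the nine lanes of a $3\times3\times n$ box as follows:
\[
\begin{array}{ccc}
\mathrm{NW}&\mathrm{N}&\mathrm{NE}\\
\mathrm{W}&\mathrm{C}&\mathrm{E}\\
\mathrm{SW}&\mathrm{S}&\mathrm{SE}
\end{array}
\]
Thus NE5, or NE$(5)$, is the cell of lane NE in column 5. A sideways push moves
a block from the middle of a row or file of this array to one of its ends. So no
block ever enters lane C, blocks enter lane N only from C, and no block ever
leaves a corner lane.

\begin{lemma}\label{lem:np}
PushPush in $a\times b\times n$ boxes with $a,b\le3$ is in NP.
\end{lemma}
\begin{pf}
Let there be $k$ blocks. Each is pushed sideways at most twice, and a sideways
push creates at most three loose blocks. A push along a lane makes the pushed
block cease to be loose, and creates no loose block. So a play has at most $2k$
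sideways pushes and at most $k+6k$ others. Between pushes the robot can follow a
shortest path.
\end{pf}

\section{Elementary Gadgets}

\subsection{Walls}

We designate some of the initial blocks as {\em walls}, subject to this rule:
\begin{quote}
On each of the three axes, every wall has a neighbor that is a wall or lies
outside the box.
\end{quote}

\begin{lemma}\label{lem:wall}
No wall ever moves.
\end{lemma}
\begin{pf}
The first wall to move would need the robot on one side and an empty cell on the
opposite side.
\end{pf}

In particular, an instance can be given a larger cross-section, without changing
its answer, by filling the new lanes with walls.

A column of the $3\times3\times n$ box is {\em plain\/} if its N cell is empty
and its other eight cells are walls. Our components are separated by at least
two plain columns, and lane N is initially empty from end to end.

In the figures, {\tt\#} is a wall, a dot is an empty cell, and {\tt t} is the
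goal. Every other symbol is a block. Lanes that are not drawn consist of walls.
The wall rule can be read off each figure: no {\tt\#} lies between two non-walls
in its lane, or in a row or file of the array above.

We use two facts constantly. A block that lies against a wall at the end of its
stretch of lane can no longer be pushed along that lane. Two adjacent blocks of
a lane cannot be pushed along it until one of them is pushed sideways. We call
blocks {\em frozen\/} if they can never move again.

\subsection{Outlet Gadget}

The blocks drawn as {\tt o} are {\em tokens}. To {\em emit\/} a block is to push
it from lane C into lane N, with the robot standing in lane S.

An {\em outlet\/} is a column in which N, C and S are not walls, NW and W are
walls, and one of the two adjacent columns is plain. It {\em points\/} toward
the plain column. A token emitted at an outlet {\em waits\/} there until it is
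next pushed, and that push {\em launches\/} it.

\begin{lemma}\label{lem:outlet}
While a token waits at an outlet, the robot cannot get past the outlet in the
direction in which it points. The token can be launched only in that direction.
\end{lemma}
\begin{pf}
The robot is in the outlet column when the token is emitted. The only way from
there to the plain column is through the cell that the token now occupies. The
token cannot be pushed sideways, because NW is a wall.
\end{pf}

Each token of our construction can reach just one outlet. We call it an
{\em R-token\/} or an {\em L-token\/} according as that outlet points right or
left.

\section{Item Component}

The item of size $x\ge3$ has columns $0,\dots,4x+1$; see Fig.~\ref{fig:item}.
Lane C has walls in columns $2x$ and $2x+1$. It holds $x$ L-tokens in columns
$0,2,\dots,2x-2$ and $x$ R-tokens in columns $2x+3,2x+5,\dots,4x+1$. The first
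and last columns are outlets. Outside lanes N and C, the only non-walls are two
empty corridors:
\begin{itemize}
\item E$(4x)$, SE$(4x)$, SE$(4x+1)$, S$(4x+1)$, leading to the right outlet;
\item E$(2x+3)$, SE$(2x+3),\dots,$ SE0, S0, leading to the left outlet.
\end{itemize}

\begin{figure}[htbp]
\begin{verbatim}
         0  1  2  3  4  5  6  7  8  9 10 11 12 13
   N     .  .  .  .  .  .  .  .  .  .  .  .  .  .
   C     o  .  o  .  o  .  #  #  .  o  .  o  .  o
   E     #  #  #  #  #  #  #  #  #  .  #  #  .  #
   S     .  #  #  #  #  #  #  #  #  #  #  #  #  .
   SE    .  .  .  .  .  .  .  .  .  .  #  #  .  .
\end{verbatim}
\caption{The item of size $x=3$.}
\label{fig:item}
\end{figure}

\begin{lemma}\label{lem:item}
\begin{enumerate}
\item[(a)] If lane N is clear near the item, the robot can launch its $x$
R-tokens and then its $x$ L-tokens. It is back in lane N after each launch.
\item[(b)] In a play that emits all the tokens of the item, at least $x-3$ of
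its R-tokens are launched before the first of its L-tokens is emitted.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) Take the tokens of each kind in order of distance from their outlet. Slide
the token to the outlet, walk through the corridor to the S cell, emit the
token, and go around through lane C to launch it. The second corridor is open
once the R-tokens have gone.

(b) The token in C0 cannot slide, and if it is pushed into S0 it is never
emitted. So it stays in C0 until it is emitted from S0, and the robot must enter
the second corridor through C$(2x+3)$. The token there must therefore move
first, and it can move only along its lane. Pushed left, it would be frozen in
C$(2x+2)$. So it is pushed right. It must stop in C$(4x)$ or C$(4x+1)$, for
otherwise it and the token that stops it are frozen. At that moment at most two
R-tokens remain in lane C, and at most one is waiting. The rest have been
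launched.
\end{pf}

\section{Station Component}

A station holds tokens that cannot be released until some other block has come
to rest inside it in lane N. The station with $k\ge4$ tokens has columns
$0,\dots,2k+4$. Fig.~\ref{fig:station} shows $k=4$, and each further token
repeats the last two columns. Column 0 is an outlet. We also use the left--right
mirror image, with the same column numbers.

A block in lane N of a station can be pushed sideways only in column 5. We call
such a push an {\em ejection}.

\begin{figure}[htbp]
\begin{verbatim}
         0  1  2  3  4  5  6  7  8  9 10 11 12
   NW    #  #  #  #  #  .  #  #  #  #  #  #  #
   N     .  .  .  .  .  .  .  .  .  .  .  .  .
   NE    .  .  .  K  .  .  .  #  #  #  #  #  #
   W     #  .  .  .  .  .  .  .  .  .  .  .  .
   C     .  .  o  P  .  .  Q  o  .  o  .  o  .
   E     .  #  #  .  *  *  G  #  #  #  #  #  #
   S     .  #  #  #  #  #  #  #  #  #  #  #  #
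   SE    .  #  #  .  .  .  H  .  #  #  #  #  #
\end{verbatim}
\caption{The station with four tokens.}
\label{fig:station}
\end{figure}

\begin{lemma}\label{lem:station}
\begin{enumerate}
\item[(a)] Suppose that N5 holds a block, that lane N is clear from N3 leftward
past the outlet, and that the robot is in this clear part. Then it can eject the
block in N5 and launch all $k$ tokens, without moving any other block of lane N.
\item[(b)] A station emits nothing but its tokens. If it emits at least two of
them, then N5 held a block before the first emission.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) Walk through C1 and lane W to NW5, and eject the block into NE5. From NE2
push $K$, which stops in NE4. Walk through NE3, E3 and SE3 to SE5. Push $H$ into
SE7, and then $G$ into NE6. Return to lane W, and push $Q$ into E6 and $P$ into
E3. Now take the tokens from left to right, reaching the cell behind each from
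lane W. Slide the token to C0, walk through N0, NE0, E0 and SE0 to S0, emit it,
and launch it from N1.

(b) The token in C2 cannot move before $P$ does, so $P$ can only move sideways.
The same holds for the token in C7 and $Q$. Hence neither $P$ nor $Q$ is ever
emitted.

Suppose that two tokens are emitted. Then $Q$ moves, which requires E6 to be
empty. So $G$ moves. As E7 is a wall, $G$ moves sideways, at a time when NE6 and
SE6 are both empty. So $H$ moves, and it can only be pushed from SE5. We trace
how the robot first gets to SE5. No block enters SE5 before then, since it would
freeze $H$.

\begin{itemize}
\item Until then the block in E5 stays in place: it cannot slide, because of
$G$, and it is not pushed into SE5. So the robot first enters SE5 from SE4.
\item Meanwhile the block in E4 cannot slide either. It is not pushed into SE4,
since the robot could clear SE4 again only by pushing it on into SE5. So it
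stays in place until the robot has been in SE4. Thus the robot first enters SE4
from SE3, and it first enters SE3 from E3.
\item No block enters E3 before the robot has been in SE3, since such a block
could be removed only by pushing it into SE3, where it would be frozen. So $P$
stays in place until the robot has been in E3. Thus the robot first enters E3
from NE3.
\end{itemize}

It follows that $K$ moves before $P$, $Q$, $G$ and the two starred blocks, and
so before any token reaches C0. When $K$ first moves, any other block in lane NE
has come from N5 and lies to the right of $K$.

If $K$ is pushed left, it is frozen in NE0. The cells E0, SE0 and S0 can then be
entered only through C0. The robot is outside them whenever a token arrives in
C0, so no token is ever emitted. Hence $K$ is pushed right. If no block has been
ejected into lane NE, then $K$ is frozen in NE6 and $G$ never moves. So a block
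was ejected from N5 before $K$ moved.
\end{pf}

\section{Gate Component}

The gate, shown in Fig.~\ref{fig:gate}, contains the goal. As in a station, a
block $K$ must be moved without clogging either end of its stretch of lane NE.
Here the two ends are tested one after the other, by $G$ and by $U$.

\begin{figure}[htbp]
\begin{verbatim}
         0  1  2  3  4  5  6  7  8  9 10 11
   NW    #  #  #  #  #  #  #  .  .  #  #  #
   N     .  .  .  .  .  .  .  .  .  .  .  .
   NE    #  #  #  #  #  .  K  .  .  .  .  #
   W     #  #  #  #  #  #  #  *  *  #  #  #
   C     #  *  #  #  *  *  *  #  #  *  #  #
   E     .  .  .  J  .  G  .  #  #  *  U  t
   SW    #  .  .  .  .  .  .  .  .  .  #  #
   S     #  .  #  #  *  *  *  #  #  .  #  #
   SE    #  .  #  #  .  H  .  #  #  .  V  .
\end{verbatim}
\caption{The gate.}
\label{fig:gate}
\end{figure}

\begin{lemma}\label{lem:gate}
\begin{enumerate}
\item[(a)] If N8 holds a block, N0 through N7 are empty, and the robot is among
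them, then it can reach $t$.
\item[(b)] In every winning play some block stops in N7 or N8. Until this first
happens, the gate emits no block.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) From NW8 push the block into NE8. From NE5 push $K$, which stops in NE7.
Walk through NE6 and E6 to SE6. Push $H$ into SE4, and then $G$ into NE5. Step
to E4 and push $J$, which slides to E0. Walk through E1, SE1, S1, lane SW and S9
to SE9. Push $V$ into SE11, push $U$ into NE10, and step to $t$.

(b) Let
\[
\Pi=\{\mathrm{E4},\ \mathrm{SE4},\ \mathrm{SW1},\dots,\mathrm{SW9},\
\mathrm{S9},\ \mathrm{SE9},\ \mathrm{SE11},\ t\}.
\]
We claim that the robot cannot enter $\Pi$ before $G$ is pushed sideways.
Suppose that neither event has yet happened, and consider the non-wall cells
adjacent to $\Pi$.

\begin{itemize}
\item The blocks $V$ and S4 could only be pushed from $\Pi$, so they have not
moved. Hence the block in C4 has not moved either.
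\item Each of the following blocks has one neighbor in $\Pi$, and the only push
available to it sends it into that neighbor:
\begin{center}
\begin{tabular}{l|cccccccccc}
block & $J$ & $G$ & $H$ & S5 & S6 & W7 & W8 & C9 & E9 & $U$\\ \hline
neighbor & E4 & E4 & SE4 & SW5 & SW6 & SW7 & SW8 & S9 & SE9 & $t$
\end{tabular}
\end{center}
Once there, it cannot be moved from outside $\Pi$.
\item The remaining cell is S1. The robot can first reach the cells E0, E1, E2,
SE1 and S1 only through C1, by pushing the block there into S1. To enter S1 it
must push that block on into SW1, where it is frozen.
\end{itemize}
So whenever the robot stands next to a cell of $\Pi$, that cell is occupied.
This proves the claim. In a winning play, therefore, $G$ is pushed sideways, at
a time when NE5 and SE5 are empty.

Until the robot enters E6, SE6 or $\Pi$, none of $H$, $G$, S5, S6 and C6 can
move. So the robot first enters these cells through NE6, after $K$ has moved. Up
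to the first move of $K$, the robot is never in lane S under an occupied C cell,
so nothing is emitted. Up to that time, moreover, blocks can enter lane NE only
from N7 and N8.

If $K$ is pushed left, it is frozen in NE5, and $G$ is never pushed sideways. So
it is pushed right. If no other block is in lane NE, then $K$ is frozen in NE10.
In that case $U$ can leave its cell only by sliding onto $t$, and $V$ only by
sliding into SE11. Either block is then frozen, so $t$ is never reached. Hence a
block stopped in N7 or N8 before $K$ moved.
\end{pf}

\section{Complete 3-Partition Reduction}

An instance of 3-Partition consists of positive integers $x_1,\dots,x_{3m}$ with
sum $mB$, each strictly between $B/4$ and $B/2$. It asks whether they can be
split into $m$ groups of sum $B$. The problem is NP-hard even when the numbers
are written in unary~\cite{GJ79}. After scaling, we may assume that $B$ and all
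the $x_i$ are multiples of $300m$.

The items will feed two piles of tokens, one at each end of lane N. Each pile
grows through a row of stations, and each station must send its tokens to the
opposite pile while its own pile is passing. The stations on the left send long
bursts. Those on the right are spaced so closely that a long burst fits between
them at only $m$ places. This ties the heights of the two piles together.

Put
\[
\beta=40m,\qquad \alpha_j=jB+(j-1)\beta\quad(1\le j\le m),\qquad T_R=m(B+\beta).
\]
Let $\Lambda$ be the set of multiples of $20$ in $[20,\alpha_m]$ that lie in
none of the open intervals $(\alpha_j,\alpha_j+\beta)$. Let $\nu_j$ be the
number of elements of $\Lambda$ that are at most $\alpha_j$. Put
\[
T_L=mB+4\nu_m,\qquad \lambda_j=jB+4\nu_j\quad(j<m),\qquad \lambda_m=T_L+1,
\]
and $T=T_L+T_R$.

The box consists, from left to right, of a {\em left zone\/} of $T_L+5$ columns,
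$T$ plain columns, items of sizes $x_1,\dots,x_{3m}$, another $T$ plain columns,
and a {\em right zone\/} of $T_R+8$ columns. The robot starts in lane N between
two items. In each zone the outermost column has {\em depth\/} 1, and depth
increases toward the middle of the box. The {\em level\/} of a station is the
depth of its column 4. The zones are plain except for the following components.
\begin{itemize}
\item For each $\ell\in\Lambda$, the right zone has a {\em brake\/}: a station
of level $\ell$ with 4 L-tokens.
\item The right zone has the gate, with its column 8 at depth $T_R$.
\item For each $j$, the left zone has {\em checkpoint\/} $j$: a mirrored station
of level $\lambda_j$ with $\beta$ R-tokens.
\end{itemize}
A station of level $\ell$ with $k$ tokens occupies depths $\ell-2k$ through
$\ell+4$, and the gate occupies depths $T_R-3$ through $T_R+8$. Since
$B\ge300m$, the components fit with at least two plain columns between them.
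There are $T_R$ R-tokens and $T_L$ L-tokens in all, and the construction takes
polynomial time.

At any moment of a play, let $h_R$ and $h_L$ be the numbers of R-tokens and
L-tokens launched so far.

\begin{lemma}\label{lem:yes}
If the partition exists, the robot can reach $t$.
\end{lemma}
\begin{pf}
To {\em fire\/} a station is to carry out Lemma~\ref{lem:station}(a). For
$j=1,\dots,m$, the robot launches the $B$ R-tokens of the items in group $j$,
then their $B$ L-tokens, and then fires checkpoint $j$. Whenever $h_R$ reaches a
value $\ell\in\Lambda$, it pauses to fire the brake of level $\ell$.

Checkpoint $j$ is fired when $h_R=\alpha_j$ and $h_L=jB+4\nu_j$. No brake
interrupts it, because $\Lambda$ misses $(\alpha_j,\alpha_j+\beta)$. Every
station except checkpoint $m$ is fired when its pile reaches exactly to its
column 4. The ejection then leaves the top token in place, so the pile does not
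shrink. Checkpoint $m$ is fired when its pile reaches its column 5, and no
L-token is launched afterward. Thus the $i$th token of each kind stops at depth
$i$, and Lemma~\ref{lem:station}(a) applies each time. The last R-token stops in
N8 of the gate, and Lemma~\ref{lem:gate}(a) finishes the play.
\end{pf}

For the converse, fix a winning play. Cut it off at the first moment when a
block stops in N7 or N8 of the gate. By Lemmas~\ref{lem:station}(b)
and~\ref{lem:gate}(b), this moment exists, and until then only tokens enter lane
N. We first show that no token can be wasted.

\begin{lemma}\label{lem:piles}
In the shortened play every token is launched, and it slides only once in lane
N. The $i$th R-token launched stops at depth $i$ of the right zone, and the
$i$th L-token launched stops at depth $i$ of the left zone.
\end{lemma}
\begin{pf}
{\em Piles.} A token joins the {\em right pile\/} when it slides right and stops
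against the end of lane N or against a member of that pile. It remains a member
until it next moves. The {\em left pile\/} is defined symmetrically. The
{\em top\/} of a pile is its member of greatest depth.

A member can slide again only if the token that stopped it has been ejected, and
so only from column 4 of a station. Once column 3 is covered as well, it is
frozen. Hence the top is the only member that can slide. All cells of smaller
depth than the top are occupied for good, apart from those in column 5 of a
station.

A sliding token that does not join a pile must therefore stop against a waiting
token, or against a token that earlier stopped in this manner. If this happened
at the outlet of a station, the two tokens would be frozen, and by
Lemma~\ref{lem:outlet} the robot would be cut off from $t$ forever. So every
such token is frozen in a run of at most $T$ tokens that includes the outlet of
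an item, and it lies outside both zones. Thus a token that stops in a zone joins
the pile of that zone. In particular, the shortened play ends when the right
pile first reaches depth $T_R$.

{\em Owners.} We give an {\em owner\/} to each cell that a pile reaches, up to
depth $T_R$ on the right and depth $T_L$ on the left. If the cell is not in
column 4 of a station, its owner is the first token to stop there. Otherwise its
owner is the token that lies there when column 3 is first covered. An owner
never again stops in another cell of lane N, so different cells have different
owners.

An L-token can own a cell on the right only after it has slid off the left pile.
Each such departure requires its own ejection at a checkpoint. A checkpoint has
room for at most 8 ejected tokens, so there are at most $8m$ departures. Suppose
that checkpoint $m$ emitted at most one token. Then at most
$T_R-(\beta-1)+8m<T_R$ tokens would be available to own the $T_R$ cells on the
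right, which is impossible. So by Lemma~\ref{lem:station}(b) the left pile
reaches column 5 of checkpoint $m$, which has depth $T_L$.

We now have $T_R+T_L$ owned cells and only $T$ tokens. So {\em every token is an
owner.}

{\em No second slide.} Suppose that a token slides off column 4 of a station
other than checkpoint $m$. At that time column 5 has been covered and emptied,
and column 3 has never been covered. The pile later reaches column 3, so it must
cover column 5 a second time. The token that does so owns no cell, which is a
contradiction.

Hence no R-token reaches the left pile, and the $T_L$ cells on the left are
owned by the $T_L$ L-tokens. No L-token is left over to stop at depth $T_L+1$,
which is column 4 of checkpoint $m$. So no token slides twice, and each stops in
the cell that it owns. A pile covers its cells in order of depth, and the lemma
follows.
\end{pf}

\begin{lemma}\label{lem:window}
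In the shortened play, a brake of level $\ell$ launches its tokens only while
$\ell-1\le h_R\le\ell+2$. Checkpoint $j$ launches its tokens only while
$\lambda_j-1\le h_L\le\lambda_j+2$.
\end{lemma}
\begin{pf}
Consider a station of level $\ell$. It emits all its tokens, so by
Lemma~\ref{lem:station}(b) its pile reaches column 5, at depth $\ell-1$, before
the first emission. To launch a token the robot must stand in N1, at depth
$\ell+3$, and this cell stays occupied once the pile has reached it.
\end{pf}

\begin{lemma}\label{lem:no}
If the robot can reach $t$, the partition exists.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:window}, each checkpoint launches all its tokens before the
next one launches any. Let $\rho_j$ be the value of $h_R$ just before the first
launch from checkpoint $j$. Then $\rho_{j+1}\ge\rho_j+\beta$ and
$\rho_m+\beta\le T_R$.

The interval $I_j=[\rho_j+2,\ \rho_j+\beta-3]$ contains no $\ell\in\Lambda$. If
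it did, we would have $\rho_j<\ell-1$ and $\ell+2<\rho_j+\beta$. The brake of
level $\ell$ would then launch its four tokens between the first and last
launches from checkpoint $j$. But Lemma~\ref{lem:window} allows $h_L$ to grow by
at most 3 between those two launches.

The interval $I_j$ contains at least 36 integers, all less than $T_R$. Since it
misses $\Lambda$, it lies inside one of the intervals
$(\alpha_i,\alpha_i+\beta)$, and so $\alpha_i-1\le\rho_j\le\alpha_i+2$. The
index $i$ increases strictly with $j$, and both range over $1,\dots,m$.
Therefore
\[
\alpha_j-1\le\rho_j\le\alpha_j+2 .
\]

Consider the moment just before the first launch from checkpoint $j$. Let $O_j$
be the set of items that have launched an L-token by then, and let $X_j$ be the
sum of their sizes. We have $h_L\ge\lambda_j-1\ge jB+4\nu_j-1$. Every brake that
has launched a token has level at most $\rho_j+1\le\alpha_j+3$, so the brakes
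account for at most $4\nu_j$ of these L-tokens. The rest come from items in
$O_j$, and hence
\[
X_j\ge jB-1 .
\]
On the other hand, the items have launched $\rho_j-(j-1)\beta\le jB+2$ R-tokens.
By Lemma~\ref{lem:item}(b), an item of size $x$ in $O_j$ has launched at least
$x-3$ of them. There are $3m$ items, so
\[
X_j\le jB+2+9m .
\]
Both $X_j$ and $jB$ are multiples of $300m$, and so $X_j=jB$. The sets $O_j$ are
nested. With $O_0=\emptyset$, the differences $O_j\setminus O_{j-1}$ form the
required partition.
\end{pf}

\begin{theorem}\label{thm:hard}
PushPush is NP-complete in $3\times3\times n$ boxes. It is NP-hard in
$a\times b\times n$ boxes for all fixed $a,b\ge3$.
\end{theorem}
\begin{pf}
Lemmas~\ref{lem:yes} and~\ref{lem:no} give hardness, and Lemma~\ref{lem:np}
gives membership in NP. Larger cross-sections are obtained by adding walls.
\end{pf}

\section{PushPush in a $2\times2\times n$ Box}

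In the reduction above, the robot passes through the same columns many times. We
now show that in a thinner box it never needs to visit a cell twice.

When $a,b\le2$ there are no sideways pushes. A block that is not loose is
frozen, and a block is frozen once it has been pushed. So each block moves at
most once, and only if it is loose at the start. We also have the following
fact.
\begin{quote}
$(*)$ If two consecutive blocks of a lane are both pushed, then the one pushed
first is pushed away from the other.
\end{quote}

Let $\pi$ be a simple path of cells from $s$ to $t$. We say that $\pi$
{\em meets\/} a block if it passes through the block's initial cell. All
positions below refer to the initial configuration. Call $\pi$ {\em good\/} if
every block $b$ that it meets satisfies three conditions.
\begin{enumerate}
\item[(i)] The block $b$ is loose, and $\pi$ enters its cell along its lane. We
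call the direction of this step the {\em direction\/} of $b$.
\item[(ii)] Let $b_1,b_2,\dots$ be the successive blocks ahead of $b$ in that
direction. Let $q\ge0$ be the largest number such that $\pi$ meets all of
$b_1,\dots,b_q$ before $b$. Then $b_1,\dots,b_q$ have the same direction as $b$.
\item[(iii)] Let $y$ be the last cell before $b_{q+1}$, or the last cell of the
lane if there is no such block. If $q=0$, then after $b$ the path avoids $y$. If
$q>0$, then after $b$ it avoids all cells ahead of $b$, up to and including $y$.
\end{enumerate}

\begin{lemma}\label{lem:good}
If $a,b\le2$, the robot can reach $t$ if and only if there is a good path.
\end{lemma}
\begin{pf}
Suppose that $\pi$ is good, and let the robot follow it, pushing each block that
it meets. When it arrives at $b$, the blocks $b_1,\dots,b_q$ have moved away
from $b$, and $b_{q+1}$ has not moved. So the push is legal. The block stops at
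$y$ if $q=0$, and no farther than $y$ otherwise. By (iii) it does not obstruct
the rest of $\pi$.

Conversely, take a winning play. Let $z_i$ be the cell vacated by the $i$th
push, and put $z_0=s$. Let $A_i$ be the set of cells to which the robot can
walk, without pushing, just after the $i$th push. Define the sets of
{\em fresh\/} cells
\[
F_i=A_i\setminus(A_0\cup\dots\cup A_{i-1}).
\]
They are disjoint, and $z_i\in F_i$.

A cell $v\in F_i$ other than $z_i$ has never been vacated, so it has been empty
from the start through the $i$th push. It is not adjacent to any $A_j$ with
$j<i$, for then it would belong to $A_j$. Hence a simple path in $A_i$ from $v$
to $z_i$ stays in $F_i$, and $F_i$ is connected.

The goal lies in some $F_i$. If $i>0$, then the $i$th push was made from a cell
of some $F_j$ with $j<i$. Continuing backward, we obtain indices
$0=i_0<i_1<\dots<i_r$ such that $t\in F_{i_r}$ and push $i_{l+1}$ was made from
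a cell of $F_{i_l}$. Let $\pi$ follow a simple path in $F_{i_l}$ from $z_{i_l}$
to that cell and then step to $z_{i_{l+1}}$, for each $l<r$, and finish with a
simple path in $F_{i_r}$ to $t$. Then $\pi$ is simple. The blocks that it meets
are those of pushes $i_1,\dots,i_r$, in the same order and with the same
directions as in the play. So (i) holds.

Let $b$ be one of these blocks, moved by push $i$. The blocks $b_1,\dots,b_q$
were pushed earlier in the play. By $(*)$, $b_1$ was pushed away from $b$, and
so toward $b_2$. If $q\ge2$, then by $(*)$ again $b_2$ was pushed before $b_1$
and away from it, and so on. This gives (ii).

After $b$, the path $\pi$ lies in the sets $F_h$ with $h\ge i$. So for (iii) it
suffices to show that each cell to be avoided either belongs to some $A_j$ with
$j<i$, or is occupied from push $i$ onward.

Let $q=0$. If $b_1$ was pushed before $b$ in the play, then by $(*)$ it was
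pushed from $y$, so $y$ belongs to an earlier $A_j$. Otherwise $b$ stops at $y$
and stays there.

Let $q>0$. Just after the push of $b_h$, for $1\le h\le q$, the robot can walk
to the initial cell of $b_h$ and over the whole gap behind it. Just after the
push of $b_q$, it can also walk to every cell ahead up to $y$, except possibly
the cell where $b_q$ has stopped, which stays occupied. These cells include all
those named in (iii).
\end{pf}

\begin{theorem}\label{thm:easy}
PushPush is solvable in linear time in $a\times b\times n$ boxes with $a,b\le2$.
\end{theorem}
\begin{pf}
We use Courcelle's theorem~\cite{Cou90}. It states that a fixed sentence of
monadic second-order logic, with quantifiers over sets of vertices and sets of
edges, can be decided in linear time on labeled graphs given with a tree
decomposition of bounded width.

Take the adjacency graph of the cells. Label $s$, $t$ and the initial blocks,
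and mark the edges along lanes, oriented from left to right. Pairs of
consecutive columns form a path decomposition of width at most 7. The logic can
say that a set of edges forms a simple path from $s$ to $t$, that one cell
precedes another on this path, and that one cell lies to the right of another in
the same lane. Conditions (i)--(iii) are first-order statements about these
relations. So the existence of a good path is expressed by a fixed sentence, and
Lemma~\ref{lem:good} completes the proof.
\end{pf}

\begin{corollary}
For fixed $w$, PushPush in $w\times w\times n$ boxes is solvable in linear time
if $w\le2$, is NP-complete if $w=3$, and is NP-hard if $w\ge4$.
\end{corollary}

Table~\ref{tab:results} places these results beside the earlier ones. Its last
two lines are questions that we leave open. The first is whether the
cross-sections $1\times3$ and $2\times3$ are polynomial. Our reduction needs a
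lane that blocks can both enter and leave, and these boxes have none. The second
is whether the $4\times4$ case is PSPACE-complete. There a block can be pushed
around a closed circuit, so the proof of Lemma~\ref{lem:np} no longer applies.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
{\em Board} & {\em Complexity} & {\em Reference}\\ \hline\hline
3D, unrestricted & NP-hard & \cite{OS99}\\ \hline
2D, unrestricted & NP-hard & \cite{DDO00}\\ \hline
2D or 3D, unrestricted & PSPACE-complete & \cite{DHH04}\\ \hline\hline
$a\times b\times n$, $a,b\le2$ & linear time & Theorem~\ref{thm:easy}\\ \hline
$3\times3\times n$ & NP-complete & Theorem~\ref{thm:hard}\\ \hline
$a\times b\times n$, $a,b\ge3$ & NP-hard & Theorem~\ref{thm:hard}\\ \hline\hline
$1\times3\times n$, $2\times3\times n$ & in NP; in P? & open\\ \hline
$4\times4\times n$ & NP-hard; PSPACE-complete? & open\\ \hline
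\end{tabular}
\end{center}
\caption{The path version of PushPush, by shape of board.}
\label{tab:results}
\end{table}

\end{document}
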